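# Minimax PAC Bounds for Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax sample complexity of PAC best-arm identification in multi-agent multi-armed bandits (MAMABs). Suppose that $N$ agents have $A$ actions each, and that the team reward is a sum of $\rho$ local rewards with a common range, on distinct groups of $c\le N/2$ agents. For small $\varepsilon$, the number of joint action pulls that is necessary and sufficient on the hardest coordination graph is

$$\Theta\left(\frac{A^c}{\varepsilon^2}\cdot\frac{\min\{\rho,\,N\ln A\}+\ln(1/\delta)}{\rho}\right),$$

with universal constants. This improves on the bound $O(A^c\ln(1/\delta)/\varepsilon^2)$ stated for multi-agent RMax. The upper bound comes from a new algorithm, MAEFG, whose guarantee adapts to any graph and any reward ranges. The lower bound covers all adaptive algorithms. It shows that the factor $\ln A$, which adaptive sampling removes for one agent, is unavoidable on dense graphs.

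## KEYWORDS

PAC bounds, coordination graphs, multi-armed bandits, best-arm identification, minimax lower bounds

## 1 INTRODUCTION

Consider an operator who must set the tilt of every antenna in a mobile network [19]. Service in an area depends on the few antennas that reach it, and each trial of a configuration returns one noisy measurement per area. There are far too many configurations to try them all. The operator wants to know how many trials it takes to commit to a nearly optimal one.

This is *best-arm identification* in a *multi-agent multi-armed bandit (MAMAB)* [3]. Bargiacchi et al. [2] proposed multi-agent RMax (MARMax) for it. For local rewards with a common range, they state a bound of $O(A^c\ln(2/\delta)/\varepsilon^2)$ pulls. Section 2 shows that MARMax itself does not meet this guarantee, although the rate can be reached through minimax semi-bandit algorithms [1]. Uniform sampling with a union bound gives a second rate, $A^c(N\ln A+\ln(1/\delta))/(\rho\varepsilon^2)$. Neither rate is optimal, and neither is their minimum.

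In this paper, we introduce *multi-agent explore-first greedy (MAEFG)* and bound its sample complexity on every graph (Theorem 3.1). We then prove that no algorithm does better in the worst case, up to a constant independent of $N,\rho,A,c,\varepsilon$ and $\delta$ (Theorem 4.3). The main difficulty is to obtain the whole product $A^c\cdot N\ln A$ against adaptive algorithms. We also show that MAEFG is optimal on each individual graph that has small local reward functions or limited overlap between groups (Theorem 4.1).

## 2 BACKGROUND

We use the model of [2].

**Definition 2.1.** A MAMAB has $N$ agents, where agent $i$ has $A_i\ge2$ actions, and $\rho$ local reward functions. Function $e$ has a known nonempty set of agents $\mathcal D^e$, its *scope*, and a known range $[0,r_e]$ with $r_e>0$. Pulling a joint action $\mathbf a$ reveals one reward from each function. Its law depends only on the restriction $\mathbf a^e$ of $\mathbf a$ to $\mathcal D^e$, and its mean is $\mu^e(\mathbf a^e)$. Rewards are drawn independently across functions and pulls.

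A *field* is a function together with one of its local joint actions. Function $e$ has $K_e=\prod_{i\in\mathcal D^e}A_i$ fields. We write

$$K=\max_eK_e,\qquad \eta=\varepsilon\sum_er_e,\qquad \sigma_e=r_e\sqrt{K_e},\qquad V=\sum_e\sigma_e^2 .$$

With at most $A$ actions per agent and $c$ agents per scope, $K\le A^c$.

Let $\mu(\mathbf a)=\sum_e\mu^e(\mathbf a^e)$. The *loss* of $\mathbf a$ is $\max_{\mathbf a'}\mu(\mathbf a')-\mu(\mathbf a)$. For $\varepsilon,\delta\in(0,1)$, an algorithm is PAC$(\varepsilon,\delta)$ if, on every instance, its recommendation has loss at most $\eta$ with probability at least $1-\delta$. Given the scopes, action sets and ranges, $n^*$ denotes the infimum, over such algorithms, of the worst-case expected number of pulls.

The scopes form a *coordination graph*. Any sum of local tables on this graph can be maximised by *variable elimination (VE)* [9], which is the only search over joint actions that we need.

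MARMax regards a field as known after $m$ samples, with $m=\lceil\ln(2/\delta)/(2\rho\varepsilon^2)\rceil$ for a common range. Its analysis applies Hoeffding's inequality to the recommended joint action, although that action depends on the samples.

This step can fail. Give each of $\rho$ agents two actions and its own function with range $[0,1]$. Action 0 pays $1/2$. Action 1 pays $3/4$ with probability $1/3$, and $0$ otherwise. Fix $\delta$ and $\varepsilon=1/20$. For large $\rho$ we have $m=1$, so MARMax tries both actions of each agent once and stops. It recommends action 1 to a $\mathrm{Bin}(\rho,1/3)$ number of agents, at a cost of $1/4$ each. Its loss therefore exceeds $\rho/20$ with probability tending to one.

## 3 MULTI-AGENT EXPLORE-FIRST GREEDY

There are two ways to control the bias that comes from selecting on noisy estimates. One is to keep resampling the fields that look best, at a cost per function. The other is a union bound, at a cost of $\ln A_i$ per agent. MAEFG decides between them separately for each function.

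Let every agent divide a budget of $\ln A_i$ among its functions. That is, let $\mathcal H$ be the set of vectors $h$ with $h_e=\sum_{i\in\mathcal D^e}x_{e,i}$, where $x\ge0$ and $\sum_ex_{e,i}\le\ln A_i$. Define

$$\Gamma=\max\Big\{\sum_e\sigma_e\sqrt{h_e}\;:\;h\in\mathcal H,\ h_e\le1\text{ for all }e\Big\}.\tag{1}$$

This is a concave program of polynomial size. The cap $h_e\le 1$ and Cauchy–Schwarz give

$$\Gamma^2\le\min\Big\{\Big(\sum_e\sigma_e\Big)^2,\ V\sum_i\ln A_i\Big\}.\tag{2}$$

Fix a maximiser $h^*$. We call $e$ *live* if $h^*_e=1$, and *frozen* otherwise.

Algorithm 1 has an integer parameter $n$, and we put $m_e=\lceil n/K_e\rceil$. For a list of joint actions, $o^e(b)$ counts the occurrences of field $(e,b)$. The field is *short* if $o^e(b)<m_e$. The *deficit* of the list is $\Phi=\sum_er_e\sum_b(m_e-o^e(b))_+$.

> **Algorithm 1** MAEFG
>
> 1. Draw a list of $2n+\lceil2K\ln(8/\varepsilon)\rceil$ independent uniform joint actions. Redraw it until $\Phi\le K\eta/4$. No pulls are made yet.
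> 2. While some $\mathbf a$ has $\sum_er_e\mathbf 1[\mathbf a^e\text{ is short}]>\eta/4$, find one by VE and append it.
> 3. Pull the list. Estimate each field that is not short by the mean of its first $m_e$ rewards. Short fields have estimate $0$ throughout.
> 4. For $t=1,\dots,n$, use VE to find the joint action $\mathbf a_t$ with the largest estimate, and pull it. Add the new rewards to the running means of live functions only.
> 5. Draw $\lceil\log_2(4/\delta)\rceil$ candidates independently and uniformly from $\mathbf a_1,\dots,\mathbf a_n$.
> 6. Repeat step 3 with fresh rewards. Return the candidate with the largest new estimate.

**The list.** Every integer $d$ satisfies $d_+\le2^{d-1}$. For a random list of the length $T$ used in step 1,

$$\mathbb E(m_e-o^e(b))_+\le2^{m_e-1}\Big(1-\frac1{2K_e}\Big)^T\le\exp\Big(\frac{n-T/2}{K_e}\Big)\le\frac\varepsilon8 .$$

Hence $\mathbb E\Phi\le K\eta/8$, and each draw is accepted with probability at least $1/2$. Each iteration of step 2 lowers $\Phi$ by more than $\eta/4$, so there are at most $K$ iterations.

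We condition on the final list. Let $\nu$ be $\mu$ with the means of short fields replaced by $0$, and let $\mathbf a^\circ$ maximise $\nu$. Step 2 ensures $0\le\mu(\mathbf a)-\nu(\mathbf a)\le\eta/4$ for all $\mathbf a$. It thus suffices to come within $3\eta/4$ of $\nu(\mathbf a^\circ)$.

**The greedy phase.** Draw in advance $m_e+n$ rewards for each field that is not short, to be consumed in order as its estimate is updated. Let $\xi^e_b(k)$ be the error of the mean of the first $k$ of them. For short fields put $\xi^e_b=0$. If $\hat\nu_t$ is the estimate maximised by $\mathbf a_t$, then

$$\frac1n\sum_t\big(\nu(\mathbf a^\circ)-\nu(\mathbf a_t)\big)\le\frac1n\sum_t\Big[(\hat\nu_t-\nu)(\mathbf a_t)-(\hat\nu_t-\nu)(\mathbf a^\circ)\Big].\tag{3}$$

Any fixed sequence $\mathbf a_1,\dots,\mathbf a_n$ determines all sample counts, and so makes the right side an affine function of the rewards. Let $Z$ be the maximum of these functions over all sequences. We bound the frozen and live contributions to $\mathbb EZ$ separately.

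**Frozen functions.** All coordinates of $h^*$ are positive, because the square root has infinite slope at zero. Put $w_e=\sigma_e/\sqrt{h^*_e}$, so that $\sum_ew_eh^*_e=\sum_e\sigma_e^2/w_e=\Gamma$.

If $g\in\mathcal H$ is supported on frozen functions, then $h^*+s(g-h^*)$ is feasible in (1) for small $s>0$. Optimality of $h^*$ gives $\sum_ew_eg_e\le\Gamma$. Let each agent spend its whole budget on its frozen function of largest $w_e$. This yields

$$\sum_i\ln A_i\cdot\max\{w_e:e\text{ frozen},\ i\in\mathcal D^e\}\le\Gamma,\tag{4}$$

where an empty maximum is zero.

For $l\in\mathbb Z$, let $E_l$ contain the frozen functions with $2^l\le w_e<2^{l+1}$, and let $U_l$ be the union of their scopes. Hoeffding's lemma and $r_e^2/m_e\le\sigma_e^2/n$ give, for every $\theta>0$,

$$\mathbb E\max_{\mathbf a}\sum_{e\in E_l}\xi^e_{\mathbf a^e}(m_e)\le\frac1\theta\sum_{i\in U_l}\ln A_i+\frac\theta{8n}\sum_{e\in E_l}\sigma_e^2 .$$

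Take $\theta=\sqrt n/2^l$ and sum over $l$. By (4) and a geometric series, the first terms total at most $2\Gamma/\sqrt n$. Since $2^{-l}<2/w_e$, the second terms total at most $\Gamma/(4\sqrt n)$. The frozen errors at $\mathbf a^\circ$ have mean zero and do not depend on the sequence. Frozen functions therefore contribute at most $9\Gamma/(4\sqrt n)$.

**Live functions.** Fix a live $e$ and put $\tau=\sigma_e/\sqrt n$. Running means form a reverse martingale. For the field $b$ of $\mathbf a^\circ$, Doob's $L^2$ inequality gives

$$\mathbb E\max_{k\ge m_e}|\xi^e_b(k)|\le r_e/\sqrt{m_e}\le\tau .$$

Each pull of a live field that is not short raises its count. Along any sequence, a pair $(b,k)$ of such a field and its count thus occurs at most once among the pulled fields. The average error at the pulled fields is consequently at most

$$\tau+\frac1n\sum_b\sum_{k\ge m_e}(\xi^e_b(k)-\tau)_+ .$$

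We have $(\xi-\tau)_+\le\xi^4/\tau^3$, and expanding the fourth moment gives $\mathbb E\,\xi^e_b(k)^4\le r_e^4/(4k^2)$. The second term therefore has mean at most $K_er_e^4/(2nm_e\tau^3)\le\tau/2$.

Function $e$ thus contributes at most $5\tau/2$. Since $\sum_{e\text{ live}}\sigma_e\le\Gamma$, adding the frozen contribution gives $\mathbb EZ\le5\Gamma/\sqrt n$.

**Confidence.** We use the following inequality [5, Theorem 6.10]. If $f$ is a convex function of independent $[0,1]$-valued variables, and is $1$-Lipschitz in the Euclidean norm, then $P(f>\mathbb Ef+s)\le\exp(-s^2/2)$.

Divide each reward by its range. In these variables, each $\hat\nu_t(\mathbf a)$ has a gradient of squared norm at most $\sum_er_e^2/m_e\le V/n$. Hence $Z$ is convex and $2\sqrt{V/n}$-Lipschitz. Put $v=\sqrt{V\ln(2/\delta)/n}$. With probability at least $1-\delta/2$,

$$Z\le\zeta:=5\Gamma/\sqrt n+3v .$$

In that case, by (3), at least half of the $\mathbf a_t$ are within $2\zeta$ of $\nu(\mathbf a^\circ)$. Step 5 misses all of them with probability at most $\delta/4$.

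There are at most $4/\delta$ candidates, and they are independent of the rewards in step 6. By Hoeffding's inequality, all their new estimates are accurate to $2v$, except with probability $(4/\delta)\cdot2(\delta/2)^8\le\delta/4$.

With probability at least $1-\delta$, the output is therefore within $2\zeta+4v=10(\Gamma/\sqrt n+v)$ of $\nu(\mathbf a^\circ)$. For the value of $n$ below, this is at most $\eta/\sqrt2<3\eta/4$. Counting the greedy phase and two passes through the list, we have proved our upper bound.

**Theorem 3.1.** *On every MAMAB, MAEFG with*

$$n=\left\lceil400\,\frac{\Gamma^2+V\ln(2/\delta)}{\eta^2}\right\rceil$$

*is PAC$(\varepsilon,\delta)$ and makes at most $5n+6K\ln(8/\varepsilon)$ pulls.*

Substituting (2) gives bounds in the parameters of [2].

**Corollary 3.2.** *For arbitrary ranges, the number of pulls is*

$$O\left(\frac{A^c}{\varepsilon^2}\Big(1+\frac{\sum_er_e^2}{(\sum_er_e)^2}\ln\frac2\delta\Big)\right).\tag{5}$$

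*For a common range, it is*

$$O\left(\frac{A^c}{\varepsilon^2}\cdot\frac{\min\{\rho,N\ln A\}+\ln(2/\delta)}{\rho}+A^c\ln\frac8\varepsilon\right).\tag{6}$$

## 4 LOWER BOUNDS

In this section we construct hard environments. Throughout, $\delta\le1/20$. Rewards are Bernoulli variables multiplied by $r_e$, and functions that a construction does not use pay zero. We need three standard facts.

First, $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\Delta))\le4\Delta^2$ for $0\le\Delta\le1/4$.

Second, let $P,P'$ be the laws of a run on two instances, and let $\mathcal E$ be an event of the run. By the chain rule, as in [13, Lemma 1], the binary divergence $\mathrm{kl}(P(\mathcal E),P'(\mathcal E))$ is at most the sum over fields of the expected sample count under $P$ times the divergence of the field's two reward laws.

Third, suppose that under some prior, every algorithm with at most $n$ pulls has loss above $\eta$ with probability at least $1/4$. Then $n^*\ge n/10$. Otherwise, a PAC algorithm cut off at $n$ pulls would fail with probability at most $1/20+1/10$.

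### 4.1 One Good Joint Action

Put $\Delta_e=5\eta r_eK_e/V$, so that $\sum_er_e\Delta_e=5\eta$, and assume that all $\Delta_e\le1/4$. In the null instance every Bernoulli parameter is $1/2$. In instance $\mathbf z$, the fields of the joint action $\mathbf z$ have parameters $1/2+\Delta_e$ instead.

A correct recommendation for instance $\mathbf z$ must share with $\mathbf z$ fields whose weights $r_e\Delta_e$ total at least $4\eta$. Run a PAC algorithm on the null instance, and draw $\mathbf z$ uniformly. The shared weight has mean at most $5\eta/2$, so the recommendation is wrong for $\mathbf z$ with probability at least $3/8$.

Let $\bar n$ be the expected number of pulls on the null instance. Average the second fact over $\mathbf z$, and use $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$:

$$\frac{100\bar n\eta^2}V=\bar n\sum_e\frac{4\Delta_e^2}{K_e}\ge\frac38\ln\frac1\delta-\ln2\ge\frac18\ln\frac1\delta .$$

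On every graph, therefore,

$$n^*\ge\frac{V\ln(1/\delta)}{800\,\eta^2}.\tag{7}$$

When all $r_e$ and all $K_e$ are equal, the assumption on $\Delta_e$ reads $\varepsilon\le1/20$.

### 4.2 Disjoint Teams

Choose disjoint nonempty sets of agents, called *teams*. Give team $j$ a nonempty set $E_j$ of functions whose scopes contain it, with the $E_j$ disjoint. Let $B_j$ be the team's number of joint actions, and put

$$s_j^2=\sum_{e\in E_j}r_e^2,\qquad G=\sum_js_j\sqrt{B_j},\qquad\alpha=5\eta/G .$$

Each team has an independent, uniformly drawn secret joint action. Function $e\in E_j$ has parameter $1/2+\alpha r_e\sqrt{B_j}/s_j$ when the team plays its secret, and $1/2$ otherwise. The increment is at most $1/4$ if $\eta\le G/(20\sqrt K)$. Missing secret $j$ costs $\alpha s_j\sqrt{B_j}$, and these costs total $5\eta$.

If we remove the increments of team $j$, its secret is independent of the run and is guessed with probability at most $1/2$. Over $n$ pulls, the divergence from this modified instance to the original one averages at most $4n\alpha^2$.

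For $n=1/(200\alpha^2)$, Pinsker's inequality shows that each secret is missed with probability at least $2/5$. The loss then lies in $[0,5\eta]$ and has mean at least $2\eta$, so it exceeds $\eta$ with probability at least $1/4$. Hence

$$n^*\ge\frac{G^2}{50000\,\eta^2}\qquad\text{if }\eta\le\frac G{20\sqrt K}.\tag{8}$$

We use two choices of teams.

*Scopes as teams.* Pairwise disjoint scopes give $G=\sum\sigma_e$, summed over those scopes. If every scope meets at most $d$ others, the functions split into $d+1$ classes of disjoint scopes. One class has $G\ge\Gamma/(d+1)$.

*Agents as teams.* Let $x$ be the allocation that produces $h^*$. Assign each $e$ to the agent $i\in\mathcal D^e$ with the largest $x_{e,i}/\ln A_i$. Then $h^*_e\le x_{e,i}\ln K_e/\ln A_i$, so the values $h_e^*$ assigned to one agent sum to at most $\ln K$. Cauchy–Schwarz for each agent gives

$$G\ge\Gamma/\sqrt{K\ln K}.\tag{9}$$

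Together with (7), this proves a bound for individual graphs.

**Theorem 4.1.** *Fix any graph, action sets and ranges, and suppose that each scope meets at most $d$ others. For $\delta\le1/20$ and all sufficiently small $\varepsilon$,*

$$n^*=\Omega\left(\frac1{\eta^2}\Big(\frac{\Gamma^2}{\min\{K\ln K,\,(d+1)^2\}}+V\ln\frac1\delta\Big)\right),$$

*with a universal constant.*

### 4.3 Complete Blocks

Theorem 4.1 is loose when $K$ and $d$ are both large. For this regime we hide a good joint action among many good fields that do not fit together. From now on all ranges are $[0,1]$, all agents have $A$ actions, and $K=A^c$.

A *block* has parameters $(k,M)$ with $2\le k\le c$, where either $M=2k$, or $k=c$ and $M>2c$. It consists of $M$ *bundles* of $g=\lfloor c/k\rfloor$ agents and a *hub* of $c-kg$ agents. For each choice of $k$ bundles there is one scope, containing those bundles and the hub. Put

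$$L=\binom Mk,\qquad B=A^g,\qquad S=M\ln B\ge4\ln2 .$$

The block has $L$ distinct scopes of size $c$, and at most $\exp(2S)$ joint actions.

**The prior.** Draw a uniform joint action $\mathbf z$. Give every field an independent bit, equal to $1$ with probability $p$ on the fields of $\mathbf z$ and with probability $q$ elsewhere, where

$$(p,q)=\begin{cases}\big(\tfrac12+8\sqrt{S/L},\ \tfrac12\big)&\text{if }L\ge256S,\\[2pt]\big(1,\ \exp(-512S/L)\big)&\text{if }L<256S.\end{cases}$$

A field with bit $X$ has Bernoulli parameter $1/2+\Delta X$, for some $0<\Delta\le1/4$. In both cases,

$$\lambda:=\ln\Big(\frac{p^2}q+\frac{(1-p)^2}{1-q}\Big)\le\frac{512S}L .\tag{10}$$

Let $X(\mathbf a)$ be the sum of the bits on the fields of $\mathbf a$. We claim that, with probability at least $9/10$, every $\mathbf a$ sharing at most $L/4$ fields with $\mathbf z$ satisfies

$$X(\mathbf z)-X(\mathbf a)\ge\tfrac14\min\{L,\sqrt{SL}\}.\tag{11}$$

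If $L\ge256S$, the difference has mean at least $6\sqrt{SL}$ given $\mathbf z$. By Hoeffding's inequality, all sums $X(\cdot)$ are within $\sqrt{2SL}$ of their means, except with probability $2\exp(2S-4S)<1/10$. This gives (11).

If $L<256S$, then $X(\mathbf z)=L$. The probability that some joint action has at least $L/2$ ones outside the fields of $\mathbf z$ is at most $\exp(2S)\,2^Lq^{L/2}\le\exp(-76S)$. Otherwise $X(\mathbf a)\le3L/4$, which again gives (11).

**From pulls to queries.** Put $\kappa=10^{-12}$. Let $\gamma\le1/3$ be a positive universal constant, fixed below, and assume $K\ge1/\gamma$. Consider a randomised algorithm with at most $n=\gamma^3K/(2\Delta^2)$ pulls. We simulate it by a procedure that *queries* bits, each at most once.

Let $m=\lfloor\gamma^2/(2\Delta^2)\rfloor$. By Pinsker's inequality, the two possible laws of the first $m$ rewards of a field are within total variation $\gamma$. They can therefore be written as $(1-\gamma)Q+\gamma Q_X$, where $Q$ does not depend on the bit $X$. The simulation works as follows.

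- Initially, it queries each field independently with probability $\gamma$. It draws the field's first $m$ rewards from $Q_X$ if the field was queried, and from $Q$ otherwise.
- When the algorithm needs more than $m$ rewards from a field, the simulation queries it and draws further rewards from the true law.
- Finally, it queries all fields of the recommendation.

This reproduces the law of the run. The number of queries in function $e$ is always at most

$$W_e+\frac n{m+1}+1\le W_e+2\gamma K,\tag{12}$$

where the $W_e\sim\mathrm{Bin}(K,\gamma)$ are independent. Let $Y$ be the number of queried fields of $\mathbf z$. Our aim is to show

$$P(Y>\kappa L)\le1/10 .\tag{13}$$

**A stopped prior.** We introduce two other ways to answer queries. Under $P_0$, all answers are independent $\mathrm{Ber}(q)$ bits, so $\mathbf z$ is independent of the run. Under $\tilde P$, the first $\lfloor\kappa L\rfloor$ queried fields of $\mathbf z$ are answered with $\mathrm{Ber}(p)$ bits, and all other queries with $\mathrm{Ber}(q)$ bits. The laws $P$ and $\tilde P$ agree until the event $Y>\kappa L$ has occurred. It suffices to prove (13) for $\tilde P$.

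Put $y=\log_2B\ge1$ and $j=\max\{1,\lfloor M/(6ky)\rfloor\}$, so that $jk\le M/2$. Fix $j$ scopes with no bundle in common between any two, and let $U$ be their union. Let $\mathcal E$ be the event that more than $\kappa j/20$ of the $j$ fields of $\mathbf z$ in these scopes are queried.

If $j\ge2$, then $M>2k$ and the hub is empty. Under $P_0$, these $j$ fields are therefore uniform and independent of each other and of the run. By (12), any given $i$ of them are all queried with probability at most $(3\gamma)^i$. Hence

$$P_0(\mathcal E)\le2^j(3\gamma)^{\kappa j/20}.\tag{14}$$

When $j=1$, we end the run as soon as the single chosen field is queried, before its bit is revealed. This does not change $\mathcal E$.

Given $\mathbf z$, the likelihood ratio $\Lambda_{\mathbf z}$ of $\tilde P$ to $P_0$ is a product over the answered fields of $\mathbf z$, stopped after $\lfloor\kappa L\rfloor$ factors. Each factor is $p/q$ for a one and $(1-p)/(1-q)$ for a zero.

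Both $\mathcal E$ and the stopping rule depend on $\mathbf z$ only through its restriction to $U$. Average $\Lambda_{\mathbf z}$ over the other coordinates and apply Cauchy–Schwarz:

$$\tilde P(\mathcal E)^2\le P_0(\mathcal E)\;\mathbb E_0[\Lambda_{\mathbf z}\Lambda_{\mathbf z'}].\tag{15}$$

Here $\mathbf z'$ equals $\mathbf z$ on $U$ and is drawn independently elsewhere.

Let $I$ be the number of fields shared by $\mathbf z$ and $\mathbf z'$, omitting the chosen field when $j=1$. Fix $\mathbf z$ and $\mathbf z'$. Under $P_0$, each answer multiplies $\Lambda_{\mathbf z}\Lambda_{\mathbf z'}$ by a factor of conditional mean $\exp(\lambda)$ if it enters both products, and of conditional mean $1$ otherwise. Which case applies is known before the answer. Dividing by $\exp(\lambda)$ at each answer of the first kind thus yields a martingale with mean one. There are at most $\min\{\kappa L,I\}$ such answers, so (10) gives

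$$\mathbb E_0[\Lambda_{\mathbf z}\Lambda_{\mathbf z'}]\le\mathbb E\exp\big(512S\min\{\kappa,I/L\}\big).\tag{16}$$

**The overlap.** We show that (16) is at most $\exp(Cj)$ for a universal $C$. Let $M'=M-jk\ge M/2$. The number of bundles outside $U$ on which $\mathbf z$ and $\mathbf z'$ agree is $t\sim\mathrm{Bin}(M',1/B)$.

*Case $y>M$.* Here $j=1$ and $I=\binom{k+t}k-1$. We check that $I/L\le9t^2/M^2$. For $t=0$ we have $I=0$. For $t\ge k$ we have $I/L\le((k+t)/M)^k\le4t^2/M^2$. For $1\le t<k$,

$$\frac IL\le2^{-(k-t)}\frac{\binom{2k}k}{\binom Mk}\le\frac9{4(1+k-t)^2}\Big(\frac{2k}M\Big)^2\le\frac{9t^2}{M^2},$$

where the last step uses $k/t\le1+k-t$.

It follows that $\min\{\kappa,I/L\}\le3\sqrt\kappa\,t/M$, so the exponent in (16) is at most $(t/2)\ln B$. Since $B>2^M\ge M^2$,

$$\mathbb EB^{t/2}\le(1+B^{-1/2})^M\le\exp(1).$$

*Case $y\le M$.* Put

$$u=\frac{jk}M,\qquad s=\frac t{M'},\qquad x=u+(1-u)s,\qquad s_0=\max\Big\{u,\frac2{3y}\Big\}.$$

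Then $I/L\le x^k$. Moreover $u\le1/2$, $s_0\le2/3$, $u\le k/M+1/(6y)$ and $M/y\le12kj$.

If $s\le s_0$, then $x\le5/6$ and $x\le2k/M+1/y$. As $S\le My$,

$$Sx^k\le(5/6)^{k-2}\Big(\frac{8k^2y}M+\frac{2M}y\Big)\le(5/6)^{k-2}(8k^2+24k)\,j=O(j).$$

If $s>s_0$, then $x\le2s$, and so $\min\{\kappa,x^k\}\le2\sqrt\kappa\,s\le4\sqrt\kappa\,t/M$. The exponent in (16) is then at most $0.01\,t\ln B$. These outcomes contribute at most

$$\mathbb EB^{0.01t+0.1(t-s_0M')}\le\exp\Big(M'\Big[\frac{B^{0.11}-1}B-0.1\,s_0\ln B\Big]\Big)\le1,$$

because

$$\frac{B^{0.11}-1}B\le0.11\,B^{-0.89}\ln B<0.046<\frac{\ln2}{15}\le0.1\,s_0\ln B .$$

This proves the bound $\exp(Cj)$ in both cases, with $C$ independent of $\gamma$.

Now fix $\gamma$ so small that $2\exp(C)(3\gamma)^{\kappa/20}\le(\kappa/20)^2$. By (14) and (15), $\tilde P(\mathcal E)\le\kappa/20$. The expected fraction of the $j$ chosen fields that are queried is then at most $\kappa/10$.

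Every scope appears equally often among the possible choices of $j$ scopes. Averaging over these choices gives $\tilde{\mathbb E}Y\le\kappa L/10$ for the full run, and Markov's inequality gives (13).

Since the simulation queries the recommendation, the recommendation shares at most $Y$ fields with $\mathbf z$. Combining (11) and (13) yields the following.

**Lemma 4.2.** *There is a universal $\gamma>0$ with the following property. Take any block with $K\ge1/\gamma$, any $0<\Delta\le1/4$, and any algorithm with at most $\gamma^3K/(2\Delta^2)$ pulls. Under the prior above, the loss is at least $(\Delta/4)\min\{L,\sqrt{SL}\}$ with probability at least $4/5$.*

### 4.4 Unions of Blocks

Let $N\ge2c$, $1\le\rho\le\binom Nc$ and $H=\min\{\rho,N\ln A\}$. We build a graph with $n^*=\Omega(KH/(\rho\varepsilon^2))$ whenever $\varepsilon$ is at most a small universal multiple of $\sqrt{H/\rho}$. If a construction uses fewer than $\rho$ scopes, we complete it with unused sets of $c$ agents.

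Suppose first that $c=1$ or $\rho<6\lfloor N/(2c)\rfloor$. Then at least $\rho/3$ scopes can be chosen disjoint. Equation (8), with $G\ge\rho\sqrt K/3$, gives $n^*=\Omega(K/\varepsilon^2)$, which suffices.

Otherwise, order the block parameters as

$$(2,4),(3,6),\dots,(c,2c),(c,2c+1),\dots,(c,N).$$

A block has at most $W=\max\{2c,M\}$ agents, of which $Mg\ge W/2$ lie in bundles. We can place $J=\lfloor N/W\rfloor\ge N/(2W)$ disjoint copies.

The total number of scopes, $JL$, starts at $6\lfloor N/(2c)\rfloor$ and ends at $\binom Nc$. In each step $J$ does not increase, and $L$ grows by a factor of at most $4$. Take the last pair with $JL\le\rho$. Then $JL\ge\rho/4$ and $JS\ge(N\ln A)/4$, so

$$J\min\{L,\sqrt{SL}\}\ge\tfrac14\sqrt{\rho H}.\tag{17}$$

If $K\ge1/\gamma$, draw the blocks independently with $\Delta=33\varepsilon\sqrt{\rho/H}\le1/4$, and allow $\gamma^3K/(2\Delta^2)$ pulls. Lemma 4.2 applies to each block, since the others can be treated as internal randomness of the algorithm. By Markov's inequality, with probability at least $3/5$, at least half of the blocks incur the loss in that lemma. By (17), the total loss is then at least $\Delta\sqrt{\rho H}/32>\varepsilon\rho$. Thus

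$$n^*\ge\frac{\gamma^3K}{20\Delta^2}=\Omega\Big(\frac{KH}{\rho\varepsilon^2}\Big).$$

If $K<1/\gamma$, let each agent in a bundle spread its budget evenly over its scopes in the block. This shows that $h_e=\min\{1,S/L\}$ on the block scopes is feasible in (1). By (17), $\Gamma\ge\sqrt{K\rho H}/4$. As $K$ is bounded by a universal constant, (8) and (9) give the same lower bound.

Finally, (7) supplies the confidence term, and (6) gives the matching upper bound. We arrive at the main result.

**Theorem 4.3.** *There is a universal $\beta>0$ such that the following holds. Let $A\ge2$, $c\ge1$, $N\ge2c$, $1\le\rho\le\binom Nc$ and $\delta\le1/20$. Suppose that $\varepsilon^2\ln(8/\varepsilon)\le\beta\min\{1,N\ln A/\rho\}$. Among graphs with $N$ agents, $A$ actions per agent, $\rho$ distinct scopes of size $c$ and a common range, the largest value of $n^*$ is*

$$\Theta\left(\frac{A^c}{\varepsilon^2}\cdot\frac{\min\{\rho,\,N\ln A\}+\ln(1/\delta)}{\rho}\right),$$

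*with universal constants. MAEFG attains this rate.*

### 4.5 Discussion

For general ranges, the bound stated in [2, Theorem 3.1] is of order

$$\frac{A^c\rho\sum_er_e^2}{\varepsilon^2(\sum_er_e)^2}\ln\frac2\delta .$$

Since $(\sum_er_e)^2\le\rho\sum_er_e^2$, bound (5) is smaller by a factor of order at least $\min\{\rho,\ln(2/\delta)\}$. By (7) and (8) on disjoint scopes, (5) is optimal for every vector of ranges when $N$ is unrestricted and $\varepsilon$ is small.

Our rate also improves on the minimum of the two rates in Section 1. For example, at $\rho=N=\ln(1/\delta)$ it gains a factor of order $\min\{N,\ln A\}$.

On uneven graphs, Theorem 3.1 can gain more. Take binary agents and unit ranges, with a complete pairwise graph on $N^{2/3}$ agents and a chain on the rest. Applying (2) to each part gives $\Gamma^2=O(N^2)$. Applied to the whole graph, both bounds in (2) are $\Omega(N^{7/3})$.

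For the complete pairwise graph on $N\ge4$ agents and constant $\delta$, Theorem 4.3 gives

$$n^*=\Theta\Big(\frac{A^2}{\varepsilon^2}\min\Big\{1,\frac{\ln A}N\Big\}\Big).$$

At a fixed relative accuracy, adding agents thus begins to reduce the cost only when $N$ is of order $\ln A$.

## 5 RELATED WORK

Regret minimisation in MAMABs has been studied with upper confidence bounds [3] and Thompson sampling [11, 20]. For identification, the closest work is MARMax [2], whose known and unknown fields inspired step 2 of our algorithm. Vannella et al. [19] give instance-specific lower bounds and a tracking algorithm for finding the exactly optimal joint action.

For one agent, median elimination removes the factor $\ln A$ [8], and the resulting rate is optimal [16]. Sections 4.1 and 4.2 use change-of-measure arguments in the style of [16]. Zhou et al. [21] obtained a confidence term that shrinks with the number of selected arms in top-$k$ selection. Exploration followed by greedy sampling, and the name explore-first greedy, are due to Li et al. [14], who analyse it for unstructured alternatives. Our additions are the factored analysis and the division into live and frozen functions.

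A MAMAB is also a combinatorial semi-bandit. The regret bound of Audibert et al. [1] yields $O(A^c/\varepsilon^2)$ pulls at constant confidence. Chen et al. [7] show that the logarithm of the number of feasible sets can be necessary for specially constructed families. Katz-Samuels et al. [12] replace union bounds by Gaussian widths, and our frozen term is an explicit bound on such a width. The corresponding Gaussian process is the non-hierarchical random energy model of Bolthausen and Kistler [4]. For linear bandits with summed feedback, Maiti et al. [15] characterise non-adaptive PAC complexity. Their adaptive lower bound for multi-task bandits has the same sum-of-roots form as (8).

Our query problem is related to finding planted subgraphs by adaptive probing [10, 17]. Truncated second moments are a standard tool for planted problems [6]. Simchowitz et al. [18] earlier proved bandit lower bounds by altering the observations after a sampling threshold is crossed.

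## 6 CONCLUSION

We have determined the minimax PAC sample complexity of MAMABs up to universal constants, for $N\ge2c$ and small $\varepsilon$. MAEFG attains it using variable elimination and one concave program. Its guarantee is also optimal on each graph with bounded local tables or bounded overlap between scopes.

Several questions remain. The constants in the lower bound are very small, and we have not optimised them. We do not know the exact rate on every individual graph when both $K$ and $d$ are large. Theorem 4.3 also leaves open the case $N<2c$, unequal ranges with a prescribed number of agents, and the coarse accuracies at which the term $K\ln(8/\varepsilon)$ dominates.
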